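\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\bk}{\bar\kappa}
\newcommand{\tnorm}[1]{|\!|\!| #1 |\!|\!|}

\title{Flux Memory in Place of a Multiscale Coarse Space for\\ Time-Dependent High-Contrast Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we show when the multiscale coarse space used for implicit time steps in high-contrast media can be replaced by a flux stored from the previous step. We analyze two noniterative schemes of Douglas--Rachford type, both stable for every positive permeability and every time step $\tau$. The first makes one parallel solve per step on generously overlapping subdomains of size $H$, and has no coarse problem. The second makes one solve with a frozen matrix, which may have constant coefficients. If the source and the logarithm of the permeability are smooth in time and compatible with the initial value, the schemes differ from the fully implicit solution by $O(\tau^2/H^2)$ and $O(\tau)$, respectively. The spatial structure of the medium enters only through a flux constant $\Lambda$. It never exceeds the square root of the contrast, and it is independent of the contrast and the mesh size when the high-permeability regions have an extension property. For a time-independent permeability and a source with $r\in\{1,2\}$ integrable time derivatives, the error of the first scheme is $O((\Lambda\tau/H)^r)$ up to a logarithm. We prove that, in the worst case and up to this logarithm, no method does better with one exchange between neighboring subdomains per step.
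\end{abstract}

\section{Introduction}
In fractured reservoirs and in composite conductors, the permeability or conductivity can change by many orders of magnitude across a channel. A disturbance then travels along the whole channel almost at once, while it diffuses slowly through the background. Explicit schemes need very small steps for such problems. Implicit schemes lead to systems that are ill-conditioned and globally coupled through the channels.

Multiscale methods deal with this coupling by building the channels into a reduced space. Examples are MsFEM \cite{HW}, GMsFEM \cite{EGH}, CEM-GMsFEM \cite{CEL} and the nonlocal multicontinuum (NLMC) method \cite{NLMC}. Partially explicit schemes treat only the fast part of such a space implicitly, and their stability condition does not involve the contrast \cite{CELV,CJLW}.

When the fine-grid solution is wanted, the same spaces serve as coarse spaces in two-level Schwarz preconditioners \cite{GLS,GE,GenEO}. Wang, Li and Leung \cite{WLL} observed that the mass matrix allows a large reduction. For $\tau\sim H^2$, the high-permeability part $V_{H,1}$ of the NLMC space is enough for a contrast-independent condition number. They also compute a problem with time-dependent permeability by the explicit-implicit-null (EIN) method \cite{DE,WZWS}, with a frozen high-contrast matrix and a frozen coarse space. In general, freezing a spectral coarse space can increase the cost considerably when the coefficient evolves \cite{BCL}. It is therefore natural to ask whether the remaining global solve on the channels is needed at all.

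In this paper, we study this question for
\begin{equation}\label{eq:pde}
 \partial_tu-\nabla\cdot\bigl(\kappa(x,t)\nabla u\bigr)=f .
\end{equation}
The answer depends on the task. To solve one implicit system in a medium with a long channel, information has to cross the channel. To follow the implicit solution over many steps, it is enough that the flux in the channel be remembered and corrected a little at each step. The relevant parameter is then not the contrast $\eta$. It is the constant $\Lambda$ in an estimate of the flux $\kappa\nabla u$ by the data, see \eqref{eq:Lambda}.

Our main results are the following. The first two compare a scheme with the fully implicit Euler solution in $\ell^2(0,T;L^2)$, and in $\ell^\infty(0,T;L^2)$ up to a logarithm. They assume that $f$ and $\log\kappa$ are smooth in time and compatible with the initial value.
\begin{itemize}
\item \textbf{No coarse space} (Theorem~\ref{thm:case1}). One parallel subdomain solve per step, with generous overlap, has error $O(\tau^2/H^2)$, with a constant polynomial in $\Lambda$. In the regime $\tau\sim H^2$ of \cite{WLL}, this is first order in $\tau$, as for implicit Euler itself.
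\item \textbf{A frozen matrix} (Theorem~\ref{thm:case2}). One solve per step with a fixed matrix, for instance that of the constant-coefficient heat equation, has error $O(\tau)$, again with a constant polynomial in $\Lambda$. The constants in both results grow only polynomially with the time derivatives of $\log\kappa$.
\item \textbf{The flux constant} (Theorem~\ref{thm:flux}). Under an extension property, $\Lambda$ is independent of the permeability values. This covers separated channels of fixed shapes and, for the second scheme, regular fracture networks of arbitrarily small aperture.
\item \textbf{Optimality} (Theorem~\ref{thm:lower}). For time-independent $\kappa$, the first scheme is worst-case optimal in $\Lambda$, $\tau$ and $H$, up to a logarithm, among all methods with one exchange between neighbors per step.
\end{itemize}
There is a price. The hypothesis in \cite{WLL} is local to the coarse elements, whereas $\Lambda$ grows with the length of the channels. The last result shows that this cannot be avoided without global communication.

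The algorithms are built from classical ingredients. Both are instances of Douglas--Rachford splitting \cite{LM} in Spingarn's form \cite{Spingarn}, with one iteration per time step. The first belongs with the domain decomposition splittings of \cite{Vab,MPRW,HH,EH}, whose error bounds, as far as we know, depend on the size or smoothness of $\kappa$. The second is a time-dependent form of the augmented Lagrangian method of \cite{MMS}, and resembles artificial compressibility \cite{GM}. For a single stationary system, contrast-independent iterations based on extension operators go back to Bakhvalov and Knyazev \cite{BK}; see also \cite{GKK}. Bounding a splitting error through $A^{-1}A_1$ rather than $A_1A_2$ is an idea of Hundsdorfer and Verwer \cite{HV}. What is new here is the error analysis, uniform in the contrast, and the matching lower bound.

The paper is organized as follows. Sec.~\ref{sec:prelim} introduces the discretization and the flux constant. The schemes are constructed in Sec.~\ref{sec:schemes} and analyzed in Sec.~\ref{sec:error}. In Sec.~\ref{sec:flux} we estimate the flux constant, and in Sec.~\ref{sec:lower} we prove the lower bound.

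\section{Preliminary}\label{sec:prelim}
We consider \eqref{eq:pde} on a connected polygonal or polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$, for $0<t\le T$, with zero Dirichlet boundary condition.

\subsection{The fully discretized scheme}
Let $\mathcal T^h$ be a shape-regular, quasi-uniform simplicial mesh. Let $V_h$ be the continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\phi_p$, and let $Q_h$ be the piecewise constant vector fields. On $V_h$ we use the lumped product
\[
 (v,w)=\sum_pm_pv_pw_p,\qquad m_p=\sum_{E\ni p}\frac{|E|}{d+1},
\]
and on $Q_h$ the $L^2$ product. Both norms are denoted by $\|\cdot\|$. Let $C_P$ satisfy $\|v\|\le C_P\|\nabla v\|$ on $V_h$.

Put $\tau=T/N$, $t_n=n\tau$ and $\delta v^n=(v^n-v^{n-1})/\tau$. The permeability $\kappa^n$ at time $t_n$ is piecewise constant on $\mathcal T^h$, and $f^n\in V_h$. Write $a^n(v,w)=(\kappa^n\nabla v,\nabla w)$ and $|v|_n^2=a^n(v,v)$. Given $U^0\in V_h$, the fully implicit scheme is
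\begin{equation}\label{eq:BE}
 (\delta U^n,v)+(q^n,\nabla v)=(f^n,v)\quad\forall v\in V_h,\qquad q^n=\kappa^n\nabla U^n .
\end{equation}
We define $f^0\in V_h$ by $(f^0,v)=a^0(U^0,v)$, and extend $U^n$, $f^n$, $\kappa^n$ to $n<0$ by their values at $n=0$. Then \eqref{eq:BE} holds for all $n\le N$. Sums over $n$ run from $1$ to $N$ unless indicated. We measure the source by
\[
 \cF=\sum_{j=0}^3\max_{n\le N}\|\delta^jf^n\|,\qquad \cF_r=\tau\sum_n\|\delta^rf^n\|\quad(r=1,2).
\]
Because of the extension, these quantities include compatibility at $t=0$. For example, $\cF$ stays bounded as $\tau\to0$ when a steady state is disturbed smoothly. The quantity $\cF_2$ allows a kink in the source, and $\cF_1$ allows a jump.

\begin{assumption}\label{ass:time}
There is $\gamma\ge0$ with $\gamma\tau\le1/2$ such that $|\delta^j\kappa^n|\le\gamma^j\kappa^n$ for $j=1,2,3$ and all $n\le N$.
\end{assumption}
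In particular $(1-\gamma\tau)\kappa^n\le\kappa^{n-1}\le(1+\gamma\tau)\kappa^n$. Over the whole simulation, the permeability may change by a factor exponential in $\gamma T$.

Below, $C$ depends only on $d$, $T$, $C_P$, the mesh regularity and the constants of the partition of unity in Sec.~\ref{sec:c1}. We write $C_\gamma$ for such a constant times a fixed power of $1+\gamma$. With $\ell_N=1+\log N$, errors are measured by
\[
 \tnorm{e}=\Bigl(\tau\sum_n\|e^n\|^2\Bigr)^{1/2}+\ell_N^{-1/2}\max_{n\le N}\|e^n\| .
\]

\subsection{The flux constant}
Fix a time-independent, piecewise constant reference coefficient $\bk$ with $1\le\bk\le\kappa^n$ for all $n$. The main case is $\bk=1$. Put
\[
 \eta=\max_{x,n}\kappa^n/\bk,\qquad \|p\|_+^2=\int_\Omega\bk|p|^2,\qquad \|q\|_-^2=\int_\Omega\bk^{-1}|q|^2 .
\]
The \emph{flux constant} $\Lambda$ is the smallest number such that, for all $n$, $v\in V_h$ and $F\in Q_h$,
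\begin{equation}\label{eq:Lambda}
 a^n(v,w)=(F,\nabla w)\quad\forall w\in V_h\qquad\Longrightarrow\qquad\|\kappa^n\nabla v\|_-\le\Lambda\|F\|_- .
\end{equation}
Taking $w=v$ gives $\|\nabla v\|_+\le|v|_n\le\|F\|_-$. Since $\|\kappa^n\nabla v\|_-\le\sqrt\eta\,|v|_n$, we always have $1\le\Lambda\le\sqrt\eta$.

For $g\in V_h$, the functional $(g,\cdot)$ has the form $(F,\nabla\cdot)$ with $\|F\|_-\le C_P\|g\|$, by the Riesz theorem. Hence, if $a^n(v,w)=(g,w)+(F,\nabla w)$ for all $w$, then
\begin{equation}\label{eq:fluxbound}
 \|\kappa^n\nabla v\|_-\le\Lambda\bigl(C_P\|g\|+\|F\|_-\bigr),\qquad \|\nabla v\|_+\le C_P\|g\|+\|F\|_- .
\end{equation}
We set $\Lambda_*=\Lambda$ if $\kappa$ is time-independent, and $\Lambda_*=\min\{\Lambda^3,\sqrt\eta\}$ otherwise. In both cases $\Lambda\le\Lambda_*$.

\section{The construction of the schemes}\label{sec:schemes}

\subsection{Case 1: one subdomain solve per step}\label{sec:c1}
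In this case $\bk=1$. Let $\Omega_i$ be overlapping unions of fine elements, of diameter at most $CH$, such that each node lies in boundedly many of them. Let $\chi_i\ge0$ be piecewise constant and positive exactly on $\Omega_i$, with
\begin{equation}\label{eq:pu}
 \sum_i\chi_i=1,\qquad \bigl|\sqrt{\chi_{i,E}}-\sqrt{\chi_{i,E'}}\bigr|\le Ch/H\quad\text{if }E,E'\text{ share a node}.
\end{equation}
If the overlap is proportional to $H$, one can take the values of $\theta_i^2/\sum_j\theta_j^2$ at barycenters, where $\theta_i$ is a usual Lipschitz partition of unity.

Let $V_i$ be the space of restrictions of $V_h$ to $\Omega_i$, and put
\[
 m_{i,p}=\sum_{E\ni p}\frac{\chi_{i,E}|E|}{d+1},\qquad (v,w)_i=\sum_pm_{i,p}v_pw_p,\qquad a_i^n(v,w)=\int_{\Omega_i}\chi_i\kappa^n\nabla v\cdot\nabla w .
\]
Each subdomain stores a function $\lambda_i\in V_i$, which represents the flux exchanged with its neighbors. We start from $u^0=U^0$ and $(\lambda_i^0,v)_i=a_i^0(U^0,v)-(f^0,v)_i$. At step $n$, we find $y_i^n\in V_i$ in parallel, average, and update:
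\begin{equation}\label{eq:scheme1}
\begin{gathered}
 \tau^{-1}(y_i^n-u^{n-1},v)_i+a_i^n(y_i^n,v)=(f^n+\lambda_i^{n-1},v)_i\quad\forall v\in V_i,\\
 u_p^n=\sum_i\frac{m_{i,p}}{m_p}\,y_{i,p}^n,\qquad \lambda_i^n=\lambda_i^{n-1}+\tau^{-1}(u^n-y_i^n).
\end{gathered}
\end{equation}
There is no global problem and no offline stage.

\subsection{Case 2: one solve with a frozen matrix}
Choose a number $\alpha>0$ and put $\kappa_0=\alpha\bk$. We store a flux $\sigma^n\in Q_h$, starting from $u^0=U^0$ and $\sigma^0=q^0$. At step $n$ we solve
\begin{equation}\label{eq:scheme2}
\begin{gathered}
 (\delta u^n,v)+(\sigma^n,\nabla v)=(f^n,v)\quad\forall v\in V_h,\\
 \sigma^n=\kappa_0\nabla(u^n-u^{n-1})+\frac{\kappa^n}{\kappa^n+\kappa_0}\bigl(\sigma^{n-1}+\kappa_0\nabla u^{n-1}\bigr).
\end{gathered}
\end{equation}
The matrix is $M+\tau A(\kappa_0)$ at every step, where $M$ is the mass matrix and $A(\kappa_0)$ is the stiffness matrix with coefficient $\kappa_0$.

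The EIN method has the same form, with $\kappa^n\nabla u^{n-1}$ as the last term. Its usual stability condition $\kappa^n\le2\kappa_0$ forces $\kappa_0$ to be large wherever a channel occurs. Here we may take $\kappa_0=1$. The classical Schwarz theory then applies to the frozen matrix: one level suffices for $\tau\lesssim H^2$, and the piecewise linear coarse space suffices for all $\tau$ \cite{Cai,TW}. In the analysis we assume that the frozen system is solved exactly.

\subsection{A common form}
Let $Y$ be a finite-dimensional space with product $\langle\cdot,\cdot\rangle$ that contains a copy of $V_h$, and let $P$ be the orthogonal projection onto $V_h$. Let $\cA^n$ be symmetric and positive semidefinite on $Y$, and let $\mathsf f^n\in Y$. We require $\langle\cA^nv,w\rangle=a^n(v,w)$ and $\langle\mathsf f^n,w\rangle=(f^n,w)$ for $v,w\in V_h$. Consider
\begin{equation}\label{eq:abstract}
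 \frac{y^n-u^{n-1}}\tau+\cA^ny^n=\mathsf f^n+\lambda^{n-1},\qquad u^n=Py^n,\qquad \lambda^n=\lambda^{n-1}+\frac{u^n-y^n}\tau,
\end{equation}
with $u^0=U^0$ and $\lambda^0=\cA^0U^0-\mathsf f^0$. By the definition of $f^0$, we have $\lambda^0\perp V_h$, and so $\lambda^n\perp V_h$ for all $n$. Eliminating $\lambda^{n-1}$ gives
\begin{equation}\label{eq:abstract2}
 \delta u^n+\cA^ny^n=\mathsf f^n+\lambda^n,\qquad y^n=u^n-\tau^2\delta\lambda^n .
\end{equation}

For \textbf{Case 1}, take $Y=\prod_iV_i$ with
\[
 \langle y,z\rangle=\sum_i(y_i,z_i)_i,\qquad \langle\cA^ny,z\rangle=\sum_ia_i^n(y_i,z_i).
\]
Embed $V_h$ by restriction and put $\mathsf f^n=f^n$. Then $P$ is the average in \eqref{eq:scheme1}, and \eqref{eq:abstract} is \eqref{eq:scheme1}.

For \textbf{Case 2}, put $\nu=\alpha\tau$ and take $Y=V_h\times Q_h$ with
\[
 \langle(v,p),(w,s)\rangle=(v,w)+\nu(\bk p,s),\qquad \cA^n(v,p)=\Bigl(0,\frac{\kappa^np}{\nu\bk}\Bigr),\qquad \mathsf f^n=(f^n,0).
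\]
Embed $V_h$ by $v\mapsto(v,\nabla v)$. Denote the second components of $y^n$ and $\lambda^n$ by $p^n$ and $\sigma^n/(\nu\bk)$. The second components of \eqref{eq:abstract} read
\[
 (\kappa^n+\kappa_0)p^n=\sigma^{n-1}+\kappa_0\nabla u^{n-1},\qquad \sigma^n=\sigma^{n-1}+\kappa_0(\nabla u^n-p^n).
\]
Eliminating $p^n$ gives the second line of \eqref{eq:scheme2}. The first component of \eqref{eq:abstract2}, together with $\lambda^n\perp V_h$, gives the first line.

In both cases $\|v\|\le\|v\|_Y$ on $V_h$ and $\|\mathsf f^n\|_Y=\|f^n\|$. We write $|y|_n^2=\langle\cA^ny,y\rangle$ on all of $Y$.

\begin{thm}\label{thm:stab}
For every $\tau>0$ and every sequence of positive coefficients $\kappa^n$, both schemes satisfy
\[
 \|u^n\|\le\|u^n+\tau\lambda^n\|_Y\le\|u^0+\tau\lambda^0\|_Y+2\tau\sum_{m=1}^n\|f^m\| .
\]
\end{thm}
\begin{proof}
The first inequality holds because $\lambda^n\perp V_h$. Put $z=u^{n-1}+\tau\lambda^{n-1}+\tau\mathsf f^n$. By \eqref{eq:abstract},
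\[
 z=y^n+\tau\cA^ny^n,\qquad u^n+\tau\lambda^n+\tau(I-P)\mathsf f^n=Py^n+\tau(I-P)\cA^ny^n .
\]
The squared norm of the last expression is at most $\|y^n\|_Y^2+\|\tau\cA^ny^n\|_Y^2$. This is at most $\|z\|_Y^2$, because $\cA^n\ge0$. The triangle inequality and induction finish the proof.
\end{proof}
In particular, $\kappa^n$ may depend in any way on the computed solution without affecting stability.

\section{Error analysis}\label{sec:error}
Throughout this section Assumption~\ref{ass:time} holds, and $\alpha\tau\le1$ in Case 2. Then
\begin{equation}\label{eq:basic}
 \|v\|_Y\le C|v|_n\quad(v\in V_h),\qquad |\langle(\delta\cA^n)y,z\rangle|\le\gamma|y|_n|z|_n\quad(y,z\in Y).
\end{equation}
An energy argument alone gives only the square root of the error that we claim. We use it to show that the stored flux varies slowly. We then regard the scheme as a perturbation of \eqref{eq:BE}, and estimate the effect of the perturbation by duality.

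Let $B^n=P\cA^n|_{V_h}$. Define $\xi^n\perp V_h$ and $g^n\in V_h$ by
\[
 \xi^n=(I-P)(\cA^nU^n-\mathsf f^n),\qquad \langle g^n,v\rangle=(\delta U^n,v)-\langle\delta U^n,v\rangle\quad\forall v\in V_h .
\]
Then \eqref{eq:BE} becomes $\delta U^n+\cA^nU^n=\mathsf f^n+\xi^n-g^n$. Put
\[
 e^n=u^n-U^n,\qquad \mu^n=\lambda^n-\xi^n,\qquad \varepsilon^n=y^n-U^n,
\]
and set these to zero for $n\le0$. Subtracting from \eqref{eq:abstract2} gives, for all $n\le N$,
\begin{equation}\label{eq:err}
 \delta e^n+\cA^n\varepsilon^n=\mu^n+g^n,\qquad \varepsilon^n=e^n-\tau^2\delta\mu^n-\tau^2\delta\xi^n .
\end{equation}
Finally, let
\[
 \rho^n=g^n-\tau\delta\xi^n,\qquad R_0=\tau\sum_n\|\rho^n\|_Y,\qquad R_1=\tau\sum_n\|\delta\rho^n\|_Y .
\]
Since $\rho^0=0$, we have $\|\rho^n\|_Y\le R_1$ and $R_0\le TR_1$. We prepare the main theorems with four lemmas.

\begin{lem}\label{lem:energy}
For $1\le n\le N$, we have $\|e^n\|_Y\le R_0$ and $\tau\|\delta\lambda^n\|_Y\le(3+\gamma T)R_1$.
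\end{lem}
\begin{proof}
Put $x^n=e^n+\tau\mu^n$ and test \eqref{eq:err} with $\varepsilon^n$. The vectors $e^n,g^n$ lie in $V_h$, while $\mu^n,\xi^n$ are orthogonal to it. Therefore
\begin{equation}\label{eq:id}
 \langle\delta x^n,x^n\rangle+|\varepsilon^n|_n^2=\langle\rho^n,x^n\rangle .
\end{equation}
It follows that $\|x^n\|_Y\le\|x^{n-1}\|_Y+\tau\|\rho^n\|_Y$, so $\|e^n\|_Y\le\|x^n\|_Y\le R_0$. Summing \eqref{eq:id} then gives
\[
 \tau\sum_n|\varepsilon^n|_n^2\le R_0^2 .
\]

Next, apply $\delta$ to \eqref{eq:err}, using $\delta(\cA\varepsilon)^n=\cA^n\delta\varepsilon^n+(\delta\cA^n)\varepsilon^{n-1}$, and test with $\delta\varepsilon^n$:
\[
 \langle\delta^2x^n,\delta x^n\rangle+|\delta\varepsilon^n|_n^2=\langle\delta\rho^n,\delta x^n\rangle-\langle(\delta\cA^n)\varepsilon^{n-1},\delta\varepsilon^n\rangle .
\]
By \eqref{eq:basic} and $\kappa^n\le2\kappa^{n-1}$, the last term is at most $|\delta\varepsilon^n|_n^2+\frac12\gamma^2|\varepsilon^{n-1}|_{n-1}^2$ in absolute value. Summation shows that $X=\max_n\|\delta x^n\|_Y$ satisfies $X^2\le2R_1X+\gamma^2R_0^2$. Hence $X\le(2+\gamma T)R_1$. By orthogonality, $\tau\|\delta\mu^n\|_Y\le X$ and $\tau\|\delta\xi^n\|_Y\le\|\rho^n\|_Y\le R_1$. Since $\lambda=\mu+\xi$, the result follows.
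\end{proof}

The next lemma is a strong stability argument of the type used in \cite{EJ}.

\begin{lem}\label{lem:dual}
Let $z^n\in V_h$ satisfy $z^0=0$ and $\delta z^n+B^nz^n=s^n$, where $|\langle s^n,v\rangle|\le S\|B^nv\|_Y$ for all $n$ and all $v\in V_h$. Then $\tnorm z\le C_\gamma S$. Moreover, if $B^n=B$ is independent of $n$, then
\begin{equation}\label{eq:smoothing}
 \tau\sum_{k=1}^N\|B(I+\tau B)^{-k}\phi\|_Y\le C\ell_N^{1/2}\|\phi\|_Y\qquad\forall\phi\in V_h .
\end{equation}
\end{lem}
\begin{proof}
Given $\phi,\psi^n\in V_h$, solve $Z^n-Z^{n+1}+\tau B^nZ^n=\tau\psi^n$ backwards from $Z^{N+1}=\phi$. Summation by parts gives
\begin{equation}\label{eq:duality}
 \langle z^N,\phi\rangle+\tau\sum_n\langle z^n,\psi^n\rangle=\tau\sum_n\langle s^n,Z^n\rangle\le S\,\tau\sum_n\|B^nZ^n\|_Y .
\end{equation}
Put $E_n=|Z^n|_n^2$. Testing the backward equation with $Z^n$, and then with $B^nZ^n$, gives
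\begin{gather}
 \tau\sum_nE_n\le\|\phi\|_Y^2+C\tau\sum_n\|\psi^n\|_Y^2,\label{eq:d1}\\
 E_n-(1+\gamma\tau)E_{n+1}+\tau\|B^nZ^n\|_Y^2\le\tau\|\psi^n\|_Y^2\qquad(n<N).\label{eq:d2}
\end{gather}

First take $\phi=0$. Then \eqref{eq:d2} also holds for $n=N$, with $E_{N+1}=0$. Summing it and using \eqref{eq:d1}, we get
\[
 \tau\sum_n\|B^nZ^n\|_Y^2\le C_\gamma\tau\sum_n\|\psi^n\|_Y^2 .
\]
The choice $\psi^n=z^n$ in \eqref{eq:duality} bounds the first part of $\tnorm z$.

Now take $\psi=0$. Multiply \eqref{eq:d2} by $T-t_n$ and sum over $n<N$. With \eqref{eq:d1}, this gives
\[
 \tau\sum_{n<N}(T-t_n)\|B^nZ^n\|_Y^2\le(1+\gamma T)\,\tau\sum_nE_n\le(1+\gamma T)\|\phi\|_Y^2 .
\]
Also $\tau\|B^NZ^N\|_Y\le\|\phi\|_Y$ and $\sum_{n<N}\tau/(T-t_n)\le\ell_N$. The Cauchy--Schwarz inequality yields
\[
 \tau\sum_n\|B^nZ^n\|_Y\le C_\gamma\ell_N^{1/2}\|\phi\|_Y .
\]
This proves \eqref{eq:smoothing}, and with \eqref{eq:duality} it bounds $\|z^N\|_Y$. The same argument applies at every earlier final time.
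\end{proof}

\begin{lem}\label{lem:abstract}
Suppose that, for all $n$ and all $v\in V_h$,
\[
 \|(I-P)\cA^nv\|_Y\le K\|B^nv\|_Y,\qquad |\langle g^n,v\rangle|\le G\|B^nv\|_Y .
\]
Then $\tnorm{u-U}\le C_\gamma(G+\tau KR_1)$.
\end{lem}
\begin{proof}
Apply $P$ to \eqref{eq:err}. Since $\varepsilon^n=e^n-\tau^2\delta\lambda^n$, we obtain
\[
 \delta e^n+B^ne^n=g^n+\tau^2P\cA^n\delta\lambda^n .
\]
As $\delta\lambda^n\perp V_h$, Lemma~\ref{lem:energy} gives, for $v\in V_h$,
\[
 \tau^2|\langle P\cA^n\delta\lambda^n,v\rangle|=\tau^2|\langle\delta\lambda^n,(I-P)\cA^nv\rangle|\le(3+\gamma T)\,\tau KR_1\|B^nv\|_Y .
\]
Now use Lemma~\ref{lem:dual}.
\end{proof}

The last lemma concerns the fully implicit solution only.

\begin{lem}\label{lem:reg}
We have
\[
 \tau\sum_n\|\nabla\delta^2U^n\|_+\le C_\gamma\cF,\qquad \tau\sum_n\|\delta^2q^n\|_-\le C_\gamma\Lambda_*\cF .
\]
\end{lem}
\begin{proof}
For $0\le j\le3$, the discrete Leibniz rule gives
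\[
 \delta^jq^n=\kappa^n\nabla\delta^jU^n+J_j^n,\qquad J_j^n=\sum_{i=1}^j\binom ji(\delta^i\kappa^n)\nabla\delta^{j-i}U^{n-i}.
\]
By Assumption~\ref{ass:time}, pointwise,
\begin{equation}\label{eq:J}
 |J_j^n|\le C\sum_{i=1}^j\gamma^i\kappa^{n-i}|\nabla\delta^{j-i}U^{n-i}| .
\end{equation}
Applying $\delta^j$ to \eqref{eq:BE}, we get
\begin{equation}\label{eq:diffBE}
 a^n(\delta^jU^n,v)=(\delta^jf^n-\delta^{j+1}U^n,v)-(J_j^n,\nabla v).
\end{equation}
Take $v=\delta^jU^n$ and use Young's inequality:
\[
 \delta\|\delta^jU^n\|^2+|\delta^jU^n|_n^2\le C\|\delta^jf^n\|^2+C\sum_{i=1}^j\gamma^{2i}|\delta^{j-i}U^{n-i}|_{n-i}^2 .
\]
For $n\le0$, all differences of $U^n$ vanish, and $\|U^n\|+|U^n|_n\le C\|f^0\|$. Summation and induction on $j$ give
\begin{equation}\label{eq:regU}
 \max_n\|\delta^jU^n\|^2+\tau\sum_n|\delta^jU^n|_n^2\le C_\gamma\cF^2,\qquad 0\le j\le3 .
\end{equation}
This implies the first claim.

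Put $X_j^2=\tau\sum_{n=-2}^N\|\kappa^n\nabla\delta^jU^n\|_-^2$ for $j\le2$. By \eqref{eq:regU}, $X_j\le C_\gamma\sqrt\eta\,\cF$. On the other hand, \eqref{eq:fluxbound} applied to \eqref{eq:diffBE}, with \eqref{eq:J} and \eqref{eq:regU}, gives
\[
 X_j\le C_\gamma\Lambda\Bigl(\cF+\sum_{i<j}X_i\Bigr),\qquad\text{so}\qquad X_j\le C_\gamma\Lambda^{j+1}\cF .
\]
If $\kappa$ is time-independent, then $J_j^n=0$ and $X_j\le C\Lambda\cF$. In all cases $X_j\le C_\gamma\Lambda_*\cF$ for $j\le2$. The second claim follows from \eqref{eq:J}.
\end{proof}

\subsection{The error for Case 1}
The main point is that the stored quantity depends only on the flux $\kappa\nabla U$, and not on $\kappa$ and $\nabla U$ separately.

\begin{lem}\label{lem:T}
There is a linear map $\mathcal S:Q_h\to Y$, independent of $\kappa$, such that
\[
 (I-P)\cA^nv=\mathcal S(\kappa^n\nabla v)\quad(v\in V_h),\qquad \|\mathcal Sq\|_Y\le CH^{-1}\|q\|\quad(q\in Q_h).
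\]
\end{lem}
\begin{proof}
Let $p$ be a node of $\Omega_i$ not on $\partial\Omega$. The number $\bar\chi_{i,p}=m_{i,p}/m_p$ is a weighted mean of the $\chi_{i,E}$ with $E\ni p$. From the definitions of $\cA^n$ and $P$, the identity holds with
\[
 (\mathcal Sq)_{i,p}=\frac1{m_{i,p}}\sum_{E\ni p}(\chi_{i,E}-\bar\chi_{i,p})\int_Eq\cdot\nabla\phi_p .
\]
Mesh regularity gives $\chi_{i,E}\le C\bar\chi_{i,p}$ for $E\ni p$. Together with \eqref{eq:pu}, this gives
\[
 |\chi_{i,E}-\bar\chi_{i,p}|\le C(h/H)\,\bar\chi_{i,p}^{1/2}.
\]
Since $|\int_Eq\cdot\nabla\phi_p|\le Ch^{-1}m_p^{1/2}\|q\|_{L^2(E)}$, we obtain
\[
 m_{i,p}\,|(\mathcal Sq)_{i,p}|^2\le CH^{-2}\sum_{E\ni p}\|q\|_{L^2(E)}^2 .
\]
Sum over $p$ and $i$, using the bounded overlap.
\end{proof}

\begin{thm}\label{thm:case1}
Let $\bk=1$, and assume \eqref{eq:pu} and Assumption~\ref{ass:time}. Then the scheme \eqref{eq:scheme1} satisfies
\begin{equation}\label{eq:case1}
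 \tnorm{u-U}\le C_\gamma\Lambda\frac{\tau^2}{H^2}\;\tau\sum_n\|\delta^2q^n\|\le C_\gamma\Lambda\Lambda_*\frac{\tau^2}{H^2}\,\cF .
\end{equation}
If $\kappa$ is time-independent, then also
\begin{equation}\label{eq:sharp}
 \max_{n\le N}\|u^n-U^n\|\le C\,\ell_N\Bigl(\frac{\Lambda\tau}H\Bigr)^r\cF_r,\qquad r=1,2 .
\end{equation}
\end{thm}
\begin{proof}
Here $\langle\cdot,\cdot\rangle=(\cdot,\cdot)$ on $V_h$, so $g^n=0$ and $G=0$. Since $\mathsf f^n\in V_h$, Lemma~\ref{lem:T} gives $\xi^n=\mathcal Sq^n$. Therefore
\begin{equation}\label{eq:R}
 R_{r-1}\le C\frac\tau H\;\tau\sum_n\|\delta^rq^n\|,\qquad r=1,2 .
\end{equation}
We have $a^n(v,w)=(B^nv,w)$, so \eqref{eq:fluxbound} gives $\|\kappa^n\nabla v\|\le C_P\Lambda\|B^nv\|$. By Lemma~\ref{lem:T}, we can take $K=C\Lambda/H$. Now \eqref{eq:case1} follows from Lemmas~\ref{lem:abstract} and~\ref{lem:reg}.

If $\kappa$ is time-independent, then
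\[
 \delta^rU^n=\tau\sum_{m=1}^n(I+\tau B)^{-(n-m+1)}\delta^rf^m .
\]
Using \eqref{eq:smoothing}, we get
\[
 \tau\sum_n\|\delta^rq^n\|\le C_P\Lambda\,\tau\sum_n\|B\delta^rU^n\|\le C\Lambda\,\ell_N^{1/2}\cF_r .
\]
For $r=2$, insert this in the first inequality of \eqref{eq:case1}. For $r=1$, use \eqref{eq:R} and the bound $\|e^n\|\le R_0$ of Lemma~\ref{lem:energy}.
\end{proof}

\subsection{The error for Case 2}

\begin{thm}\label{thm:case2}
Under Assumption~\ref{ass:time}, and for $\alpha\tau\le1$, the scheme \eqref{eq:scheme2} satisfies
\[
 \tnorm{u-U}\le C_\gamma\Bigl(\alpha+\frac{\Lambda_*^2}\alpha\Bigr)\tau\,\cF .
\]
\end{thm}
\begin{proof}
Here $g^n=-P(0,\nabla\delta U^n)$ and $\xi^n=(I-P)(-f^n,q^n/(\nu\bk))$. Hence
\[
 \|\delta\rho^n\|_Y\le\nu^{1/2}\|\nabla\delta^2U^n\|_++\tau\|\delta^2f^n\|+\tau\nu^{-1/2}\|\delta^2q^n\|_- .
\]
Since $\nu=\alpha\tau\le1$, Lemma~\ref{lem:reg} gives
\[
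 R_1\le C_\gamma\nu^{1/2}(1+\Lambda_*/\alpha)\,\cF .
\]

Let $v\in V_h$ and $z=B^nv$. Then $a^n(v,w)=(z,w)+(\nu\bk\nabla z,\nabla w)$ for all $w$. By \eqref{eq:fluxbound} and $\nu\le1$,
\[
 \|\kappa^n\nabla v\|_-\le C\Lambda\|z\|_Y,\qquad \|\nabla v\|_+\le C\|z\|_Y .
\]
Since $\|\cA^nv\|_Y=\nu^{-1/2}\|\kappa^n\nabla v\|_-$, we can take $K=C\Lambda\nu^{-1/2}$. Furthermore,
\[
 |\langle g^n,v\rangle|\le\nu\|\nabla\delta U^n\|_+\|\nabla v\|_+,\qquad \|\nabla\delta U^n\|_+\le\tau\sum_m\|\nabla\delta^2U^m\|_+ .
\]
So we can take $G=C_\gamma\nu\cF$. Lemma~\ref{lem:abstract} gives
\[
 \tnorm{u-U}\le C_\gamma\bigl(\alpha+\Lambda+\Lambda\Lambda_*/\alpha\bigr)\tau\cF .
\]
To conclude, use $\Lambda\le\Lambda_*$ and $2\Lambda_*\le\alpha+\Lambda_*^2/\alpha$.
\end{proof}

The choice $\alpha=1$ needs no knowledge of $\Lambda$. The choice $\alpha=\Lambda_*$, allowed when $\Lambda_*\tau\le1$, gives the error $C_\gamma\Lambda_*\tau\cF$. We do not claim that this scheme is optimal among methods with a frozen matrix.

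\section{The flux constant of high-contrast media}\label{sec:flux}
We now bound $\Lambda$ in terms of the geometry. We allow several nested levels of permeability, and each connected piece of a level may have its own magnitude.

\begin{assumption}\label{ass:geo}
For each $n$ there are unions of closed fine elements
\[
 \overline\Omega=D_0\supset D_1\supset\dots\supset D_m\supset D_{m+1}=\emptyset
\]
and positive functions $k_j$ on $D_j$, constant on each connected component, with the following properties.
\begin{enumerate}
\item[(i)] $\kappa^n\ge k_j\bk$ on $D_j$, and $\kappa^n\le\eta_0k_j\bk$ on $D_j\setminus D_{j+1}$.
\item[(ii)] For every $v\in V_h$ there is $w\in V_h$ with $\nabla w=k_j\nabla v$ on $D_j$ and $\|\nabla w\|_+\le C_j\|k_j\nabla v\|_{+,D_j}$.
\end{enumerate}
The numbers $m$, $\eta_0$ and $C_j$ do not depend on $n$.
\end{assumption}
Property (ii) always holds for $j=0$, with $C_0=1$. The proof below iterates an extension argument that is familiar for two materials \cite{BK}.

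\begin{thm}\label{thm:flux}
Under Assumption~\ref{ass:geo},
\[
 \Lambda\le\prod_{j=0}^m\bigl(1+\sqrt{\eta_0}\,C_j\bigr).
\]
\end{thm}
\begin{proof}
Let $v$ and $F$ be as in \eqref{eq:Lambda}. Put
\[
 q=\kappa^n\nabla v,\qquad I_j=\int_{D_j}k_j\kappa^n|\nabla v|^2,\qquad W_j=\|F\|_-+\|q\|_{-,\Omega\setminus D_j}.
\]
With $w$ from (ii), and using the lower bound in (i),
\[
 I_j=\int_{D_j}q\cdot\nabla w=(F,\nabla w)-\int_{\Omega\setminus D_j}q\cdot\nabla w\le W_jC_j\|k_j\nabla v\|_{+,D_j}\le W_jC_jI_j^{1/2}.
\]
The upper bound in (i) now gives
\[
 \|q\|_{-,D_j\setminus D_{j+1}}^2\le\eta_0I_j\le\eta_0C_j^2W_j^2 .
\]
Therefore $W_{j+1}\le(1+\sqrt{\eta_0}C_j)W_j$. Since $W_0=\|F\|_-$ and $W_{m+1}\ge\|q\|_-$, the proof is complete.
\end{proof}

To check (ii) for a set $D_j\subset\Omega$ outside which $\bk=1$, it suffices to find an extension $w\in H_0^1(\Omega)$. Indeed, apply the Scott--Zhang interpolant \cite{SZ}, averaging inside $D_j$ for the nodes of $D_j$. It leaves a finite element function on $D_j$ unchanged, preserves the boundary condition, and is stable in the $H^1$ seminorm.

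\paragraph{Example 1: separated channels and inclusions.}
Let $\bk=1$ and $m=1$. Fix finitely many Lipschitz domains, each with a neighborhood of its closure. Suppose that every component of $D_1$ is a scaled copy of one of them, and that the scaled neighborhoods are disjoint and lie in $\Omega$. Let $\kappa^n\le\eta_0$ outside $D_1$, and let $\kappa^n$ vary by at most a factor $\eta_0$ within each component.

On each component, subtract the mean of $k_1v$, extend, and cut off within the neighborhood. The resulting bound is invariant under scaling. Hence $\Lambda$ is independent of $h$, of the number and sizes of the components, and of their permeabilities.

\paragraph{Example 2: thin fracture networks.}
Let $\Omega'\Subset\Omega$ be a fixed Lipschitz domain tiled by cubes of side $\epsilon$. In each cube, take the frame of width $b\le\epsilon/4$ along its faces. Let $D_1$ be the union of these frames, resolved by the mesh. Choose $\bk=\epsilon/b$ on $D_1$ and $\bk=1$ elsewhere. Suppose that $\kappa^n\le\eta_0$ outside $D_1$, and that $\kappa^n\ge\bk$ varies by at most a factor $\eta_0$ on $D_1$.

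In a cube centered at the origin, write $x=s\theta$ with $s=|x|_\infty$, and put $s_0=\epsilon/2-b$. Extend $v$ to the collar $s_0/2<s<s_0$ by
\[
 \tilde v(s\theta)=v\bigl((s_0+2b(1-s/s_0))\,\theta\bigr).
\]
This map from the collar onto the frame is uniformly Lipschitz, and its Jacobian is comparable to $b/\epsilon$. So the Dirichlet integral of $\tilde v$ over the collar is at most $C\epsilon/b$ times that of $v$ over the frame. The collar has a fixed shape, so we can fill the rest of the cube at a bounded cost. Finally, subtract the mean and extend from $\Omega'$ to $H_0^1(\Omega)$. This proves (ii), and $\Lambda$ is independent of $\epsilon$, $b$, $h$ and the contrast.

The frozen matrix needs no coarse space here if $\epsilon\le H$ and $\nu=\alpha\tau\le H^2$. Indeed, the one-dimensional trace inequality gives $\int\bk v^2\le C(\|v\|^2+\epsilon^2\|\nabla v\|^2)$. With the nodal interpolant $I_h$, the product rule then gives the stable decomposition
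\[
 \sum_i\|I_h(\theta_iv)\|_Y^2\le C\Bigl(\|v\|_Y^2+\nu H^{-2}\int_\Omega\bk v^2\Bigr)\le C\|v\|_Y^2 ,
\]
where $\|\cdot\|_Y$ is the energy norm of $M+\tau A(\kappa_0)$. Thus the one-level additive Schwarz preconditioner for this matrix has a bounded condition number.

\paragraph{Example 3: any medium on a fixed mesh.}
Let $\bk=1$. Take the $k_j$ to be the values of $\kappa^n$ in increasing order, and the $D_j$ to be its superlevel sets. Then $\eta_0=1$. For each of the finitely many possible sets $D$, the map $w\mapsto\nabla w|_D$ has a bounded right inverse on its range. So $\Lambda$ is bounded over all positive coefficients by a constant that depends on the mesh. This recovers the boundedness of scaled projections \cite{Stewart,Vavasis}.

\section{A lower bound for methods without a coarse space}\label{sec:lower}
Let $U^0=0$. We say that a deterministic method has \emph{range} $L$ if its output at node $p$ and step $n$ depends on the source only through its nodal values within distance $nL$ of $p$. The method may be nonlinear, may know $\kappa$ everywhere, and may use these source values at past and future times. Any method with one exchange between neighboring subdomains per step has range $CH$, whatever it computes or sends. This includes \eqref{eq:scheme1}.

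Let $T=1$, let $\ell$ be a positive multiple of $3$, and put
\[
 \Omega=(-1,\ell+1)\times(-1,2)^{d-1},\qquad D=[0,\ell]\times[0,1]^{d-1}.
\]
Use a uniform mesh that resolves the unit cubes. Let $\bk=1$, and let $\kappa=\eta$ on $D$ and $\kappa=1$ elsewhere. The constant $C_P$ is bounded independently of $\ell$.

\begin{thm}\label{thm:lower}
For this medium, $\Lambda\le C\ell$ for every $\eta\ge1$. Let $L\le\ell/4$, let $r\in\{1,2\}$, and let $\eta$ be sufficiently large. Then for every method of range $L$ there is a nonzero source such that
\[
 \max_{n\le N}\|u^n-U^n\|\ge c\,\min\Bigl\{1,\frac{\ell\tau}L\Bigr\}^r\cF_r ,
\]
where $c>0$ is independent of $\ell$, $L$, $\tau$, $h$ and the method.
\end{thm}
\begin{proof}
The Poincar\'e constant of $D$ is at most $C\ell$. Subtracting the mean, reflecting across the faces of $D$ and cutting off gives Assumption~\ref{ass:geo} with $m=1$, $\eta_0=1$ and $C_1\le C\ell$. Theorem~\ref{thm:flux} proves the first claim.

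Put $k=\min\{N,\lfloor\ell/(4L)\rfloor\}\ge1$, so that $t_k\ge\min\{1,\ell\tau/(8L)\}$. Let $\varphi\in V_h$ equal $1$ at the nodes of $D$ with $x_1\le\ell/3$, and $0$ at all other nodes. Then $\beta=\|\varphi\|^2$ is comparable to $\ell$. Consider the two sources
\[
 f^n=\pm\,t_n^{r-1}\varphi\qquad(n\ge1).
\]
Both have $\cF_r=\|\varphi\|\le C\sqrt\ell$, and their fully implicit solutions are $\pm U^n$.

Let $V_\infty$ consist of the functions in $V_h$ that are constant on $D$. As $\eta\to\infty$, the stiffness on $D$ acts as a penalty for this constraint in a finite-dimensional space. Hence $U^n$ converges to the solution $U_\infty^n\in V_\infty$ of
\[
 (\delta U_\infty^n,v)+(\nabla U_\infty^n,\nabla v)=\beta\,t_n^{r-1}\,v|_D\qquad\forall v\in V_\infty .
\]
Let $c_*$ be the largest absolute value of $U_\infty^n|_D$ for $n\le k$. Note that
\[
 \tfrac12t_k^r\le\tau\sum_{n=1}^kt_n^{r-1}\le t_k^r .
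\]
Taking $v=U_\infty^n$ and summing gives
\[
 \tfrac12\|U_\infty^k\|^2+\tau\sum_{n=1}^k\|\nabla U_\infty^n\|^2\le\beta\,t_k^r\,c_* .
\]
Next take a fixed $w\in V_\infty$ with $w=1$ on $D$ and $\|w\|^2+\|\nabla w\|^2\le C\ell$. Summing the equations, and using $t_k\le1$, we obtain
\[
 \tfrac12\beta\,t_k^r\le(U_\infty^k,w)+\tau\sum_{n=1}^k(\nabla U_\infty^n,\nabla w)\le C\sqrt\ell\,(\beta\,t_k^r\,c_*)^{1/2}.
\]
Therefore $c_*\ge c\,t_k^r$.

It follows that, for large $\eta$, there is $n\le k$ such that the norm of $U^n$ over the nodes of $D$ with $x_1\ge2\ell/3$ is at least $c\,t_k^r\sqrt\ell$. These nodes are farther than $kL$ from the nodes that carry the source. So the method gives the same values there for both signs. For one of the signs, its error is at least $c\,t_k^r\sqrt\ell\ge c\,t_k^r\cF_r$.
\end{proof}

With $L=CH$ and $\ell\tau\le L$, the theorem shows that \eqref{eq:sharp} is optimal up to the factor $\ell_N$. In particular, for this medium no method of range $CH$ is accurate for all sources once $\tau\gtrsim H/\ell$.

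The proof also separates time stepping from preconditioning. Apply it with $k=r=1$, and note that $\|U^1\|\le\tau\|\varphi\|$. Then every method of range at most $\ell/4$ makes a relative error of at least $c$ in the first implicit system. So, without global communication, solving one system accurately takes at least $c\ell/H$ exchanges. By Theorem~\ref{thm:case1}, following the solution for regular data takes one exchange per step, provided $\tau$ is well below $H/\ell$.

\section{Conclusion}
In this work, we analyzed two schemes that carry a flux from one time step to the next. For media with a bounded flux constant, and for smooth compatible data, they follow the fully implicit solution to first order uniformly in the contrast. For $\tau\lesssim H^2$, one subdomain solve per step is enough, with no coarse problem. For general $\tau$, one solve with a frozen matrix is enough, even when the permeability changes in time. For time-independent media, the first scheme is worst-case optimal up to a logarithm among methods with the same communication. The lower bound also shows where a global solve on the dominant components remains necessary, namely when the channel length times $\tau/H$ is not small. The results are analytical, and we have not measured the constants in numerical experiments.

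\end{document}
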